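\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\saa}{{\textup{SAA}}}
\newcommand{\ieo}{{\textup{IEO}}}
\newcommand{\eto}{{\textup{ETO}}}
\newcommand{\IF}{\textup{IF}}
\newcommand{\st}{\preceq_{\textup{st}}}
\newcommand{\toQ}{\overset{Q^n}{\to}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\col}{col}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Bias and Variance in Locally Misspecified Data-Driven Optimization:
An Elementary Proof}
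\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample average approximation (SAA), estimate-then-optimize (ETO) and integrated
estimation-optimization (IEO) are three standard ways to turn data into a
decision. Lan et al.\ (2025) derived their limiting errors and regrets when the
parametric model is misspecified at the scale $n^{-1/2}$, and found that bias
and variance rank the methods in opposite orders. We give a short proof of this
result that needs no likelihood-ratio expansion, none of Le Cam's lemmas and no
implicit function theorem. The limits come from a characteristic function, the
Cauchy--Schwarz inequality and a completed square, and each ranking takes a few
lines. The printed theorem needs two amendments, as we show by counterexamples.
A regularity condition used tacitly in its proof cannot be omitted, and IEO need
not have a smaller covariance matrix than SAA. We determine exactly when that
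matrix inequality holds, and show that the variance ranking always holds in the
norm that governs regret. All other assertions are proved in full, under
hypotheses no stronger than those the original proof uses.
\end{abstract}

\section{Introduction}

Many problems in machine learning and operations research ask for a decision $w$
that minimizes an expected cost $\EE_Q[c(w,z)]$, where the distribution $Q$ is
seen only through a sample. \emph{Sample average approximation (SAA)} minimizes
the empirical cost directly. Model-based methods instead choose a member of a
family $\{P_\theta\}$ and act as if it were true. \emph{Estimate-then-optimize
(ETO)} makes this choice by maximum likelihood, and \emph{integrated
estimation-optimization (IEO)} makes it by the empirical cost of the resulting
decision.

A model reduces noise, but a wrong model causes bias. The two effects have the
same size when $Q$ is at distance of order $n^{-1/2}$ from the model. The main
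theorem of \citet[Theorem~1]{lan2025} treats this \emph{balanced} regime. It gives
the limit laws of the three decisions and of their regrets, and states that the
bias increases from SAA to IEO to ETO while the variance decreases.

In this paper we give a simpler proof. Table~\ref{tab:summary} compares it with
the original, which is the only earlier proof that we know of. Both proofs start
from the textbook linear expansion of an $M$-estimator under a fixed
distribution, which \citet{lan2025} include in their assumptions. We quote no
other statistical result. In particular, the passage to the misspecified
distribution and the variance comparison, both of which the original obtains by
citation, are proved here.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{lan2025} & This paper\\
\midrule
Limit law of the decision & Log-likelihood-ratio expansion, joint central limit
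theorem, Le Cam's third lemma & A characteristic function and Cauchy--Schwarz\\
\addlinespace
True optimum and regret & Implicit function theorem, Taylor expansion at a moving
point, extended continuous mapping theorem & One completed square\\
\addlinespace
Bias ordering & Expansion and regrouping of matrix quadratic forms & Nearest
point of a subspace\\
\addlinespace
Variance ordering & Cited from \citet{elmachtoub2023} & One covariance identity
and the same projection\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:summary}
\end{table}

Our second contribution concerns the statement, which cannot be proved exactly as
printed. First, its assumptions do not control how the true optimal decision moves
under the perturbation, and the stated limits can fail (Example~\ref{ex:tail}).
The original proof supplies this control tacitly, by differentiating under an
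integral sign. We prove the limits under that condition, and alternatively under a
moment bound that is easy to check. Second, the assertion that IEO has a smaller
covariance than SAA in the positive semi-definite order is false, even for a
bivariate normal mean (Example~\ref{ex:cov}). We give a necessary and sufficient
condition for it, and prove the ranking that is needed to compare regrets. The
bias-variance tradeoff itself therefore stands.

\subsection{Related Works}

\textbf{Data-Driven Stochastic Optimization.}
\citet{elmachtoub2023} use the Cram\'er--Rao bound and matrix comparisons to order
the regrets of the three methods under a correct model. The stochastic ordering in
Theorem~\ref{thm:main}(iii) is theirs, and we reprove it. \citet{elmachtoub2025}
compare ETO and IEO in finite samples, and \citet{lam2026} study when side
information improves on SAA. The setting, the limit formulas and the bias ordering
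below are due to \citet{lan2025}. Their Theorem~7 already describes the influence
functions of IEO and ETO as projections, which they offer as an interpretation of
the variance ordering. We make that description the basis of the proof and apply
it to the bias as well.

\textbf{Local Misspecification.}
The usual treatment of local alternatives is Le Cam's theory
\citep[Chapters~6--7]{vdv1998}, which \citet{duchi2021} apply to stochastic
optimization. Our Lemma~\ref{lem:transfer} is a known consequence of that theory,
and our direct proof of it uses classical devices. Lemma~\ref{lem:shift} adapts a
differentiation rule of \citet[Section~I.7]{ibragimov1981} to varying integrands,
and truncated second moments are standard in testing \citep{ingster2003}. Locating
a minimizer by completing a square follows \citet{pollard1985}. The criterion in
Theorem~\ref{thm:main}(iv) is akin to the condition for least squares to be
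efficient \citep{kruskal1968}. For linear costs, \citet{yang2026} show that rare
tail events under local perturbations can dominate the expected regret of SAA.
Example~\ref{ex:tail} rests on a related effect.

\section{Settings and Methodologies}

\subsection{Data-Driven Stochastic Optimization}

Decisions lie in an open set $\Omega\subset\RR^{d_w}$ and parameters in an open
set $\Theta\subset\RR^{d_\theta}$. Each $P_\theta$ has a density $p_\theta$ with
respect to a fixed measure $dz$. Let $v(w,\theta):=\EE_{P_\theta}[c(w,z)]$, and let
the oracle solution $w_\theta$ minimize $v(\cdot,\theta)$ over $\Omega$. We fix
$\theta_0\in\Theta$ and abbreviate $P:=P_{\theta_0}$, $p:=p_{\theta_0}$ and
$w_0:=w_{\theta_0}$.

\textbf{Notations.}
Unless a subscript says otherwise, $\EE$, $\var$ and $\cov$ of functions of $z$ are
taken under $P$. For symmetric matrices, $A\le B$ means that $B-A$ is positive
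semi-definite. We write $\col(A)$ for the column span, $\|x\|_A^2:=x^\top Ax$, and
$\|\cdot\|_2$ for the norm of $L^2(dz)$. The arrow $\toQ$ is convergence in
distribution under $Q^n$, and $o_{Q^n}(1)$ is a term that tends to zero in
$Q^n$-probability. We write $X\st Y$ if $\Pr(X>x)\le\Pr(Y>x)$ for all $x$.

\subsection{Three Data-Driven Methods}

Given data $z_1,\dots,z_n$, each method computes a minimizer $\hat\zeta$ of an
empirical loss $\frac1n\sum_i\ell_\zeta(z_i)$. As usual, the minimizer need only
exist with probability tending to one.

\emph{SAA} takes $\zeta=w$ and $\ell_w=c(w,\cdot)$, and returns
$\hat w^\saa:=\hat\zeta$.

\emph{ETO} takes $\zeta=\theta$ and $\ell_\theta=-\log p_\theta$, and returns
$\hat w^\eto:=w_{\hat\zeta}$.

\emph{IEO} takes $\zeta=\theta$ and $\ell_\theta=c(w_\theta,\cdot)$, and returns
$\hat w^\ieo:=w_{\hat\zeta}$.

\noindent We put $\zeta_0:=w_0$ for SAA and $\zeta_0:=\theta_0$ for the other two.

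\subsection{Local Misspecification}

The true distribution leaves $P$ in a direction $u$, by an amount comparable to the
sampling error.

\begin{definition}[Balanced Local Perturbation]\label{def:local}
Let $\EE[u]=0$ and $\EE[u^2]<\infty$. Let $Q_t$ have density $q_t$, where $q_0=p$ and
\[
\big\|\sqrt{q_t}-\sqrt p-\tfrac12tu\sqrt p\,\big\|_2=o(t)\qquad\text{as }t\to0.
\]
In the balanced regime, the sample has law $Q^n:=Q_{1/\sqrt n}^{\otimes n}$. We also
write $P^n:=P^{\otimes n}$.
\end{definition}

\section{Main Results}

We begin with the assumptions. Let $g(z):=\nabla_wc(w_0,z)$ and
$s(z):=\nabla_\theta\log p_\theta(z)|_{\theta=\theta_0}$, each set to zero where the
gradient does not exist.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $v$ is twice continuously differentiable at $(w_0,\theta_0)$. The map
$\theta\mapsto w_\theta$ is differentiable at $\theta_0$, with Jacobian
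$J\in\RR^{d_w\times d_\theta}$. The matrices $V:=\nabla^2_{ww}v(w_0,\theta_0)$ and
$\cI:=\EE[ss^\top]$ are invertible.
\end{assumption}

\begin{assumption}[$M$-estimation]\label{as:M}
Under $P$, each of the three losses satisfies the following.
\begin{enumerate}
\item The empirical loss converges to $\EE[\ell_\zeta]$ in probability, uniformly in
$\zeta$, and $\inf_{\|\zeta-\zeta_0\|\ge\varepsilon}\EE[\ell_\zeta]>\EE[\ell_{\zeta_0}]$
for every $\varepsilon>0$.
\item The map $\zeta\mapsto\ell_\zeta(z)$ is almost surely differentiable at
$\zeta_0$. On a fixed neighborhood of $\zeta_0$ it is $K(z)$-Lipschitz, where
$\EE[K^2]<\infty$.
\item The map $\zeta\mapsto\EE[\ell_\zeta]$ has a second-order Taylor expansion at
$\zeta_0$, with a nonsingular symmetric matrix $H$.
\end{enumerate}
\end{assumption}

By \citet[Theorems~5.7 and~5.23]{vdv1998}, Assumption~\ref{as:M} gives
\begin{equation}\label{eq:M}
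\sqrt n(\hat\zeta-\zeta_0)
=-H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\nabla_\zeta\ell_{\zeta_0}(z_i)+o_{P^n}(1).
\end{equation}
This expansion involves no misspecification. Its summands are square integrable
since $\|\nabla_\zeta\ell_{\zeta_0}\|\le K$. They have mean zero by dominated
convergence, because $\zeta_0$ is an interior minimizer.

\begin{assumption}[Interchangeability]\label{as:inter}
The two usual consequences of differentiating $p_\theta$ under the integral hold:
$\nabla^2_{w\theta}v(w_0,\theta_0)=\EE[gs^\top]$, and $H=\cI$ for the ETO loss.
\end{assumption}

These conditions are the parts of Assumptions~1, 3 and~4 of \citet{lan2025} that we
need, together with the information identity $H=\cI$, which their formula for the
influence function of ETO presupposes.

As an invertible Hessian at a minimum, $V$ is positive definite. Taylor's formula
gives
\[
v(w_\theta,\theta_0)-v(w_0,\theta_0)
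=\tfrac12\|J(\theta-\theta_0)\|_V^2+o(\|\theta-\theta_0\|^2),
\]
so the IEO loss has $H=J^\top VJ$, and this matrix is invertible. Hence
\[
\Pi:=J(J^\top VJ)^{-1}J^\top V
\]
is the orthogonal projection onto $\col(J)$ for the inner product $x^\top Vy$. The
influence functions of the three methods are
\begin{equation}\label{eq:IF}
\IF^\saa:=\psi:=-V^{-1}g,\qquad \IF^\ieo:=\Pi\psi,\qquad \IF^\eto:=J\cI^{-1}s.
\end{equation}
They agree with those of \citet{lan2025}, whose matrices $\Sigma$ and $\Phi$ equal
$-VJ$ and $J^\top VJ$; see \eqref{eq:cross}.

\begin{definition}[Regret]
Let $v_n(w):=\EE_{Q_{1/\sqrt n}}[c(w,z)]$, and let $w_n^*$ minimize $v_n$ over
$\Omega$. The regret of $w$ is $R_{Q^n}(w):=v_n(w)-v_n(w_n^*)$.
\end{definition}

Nothing so far restricts the expected cost under $Q_t$. This is the role of the last
assumption.

\begin{assumption}[Regularity along the Perturbation]\label{as:path}
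We have $w_n^*\to w_0$, and at least one of the following holds.
\begin{enumerate}
\item[(a)] The gradient $G(w,t):=\nabla_w\EE_{Q_t}[c(w,z)]$ exists near $(w_0,0)$ and
is differentiable at that point, with $\partial_tG(w_0,0)=\EE[ug]$.
\item[(b)] The Lipschitz constant of the SAA loss satisfies
$\limsup_{t\to0}\EE_{Q_t}[K^2]<\infty$.
\end{enumerate}
\end{assumption}

Version (a) asks for nothing beyond what the original proof uses.
\citet[proof of Lemma~4]{lan2025} apply the implicit function theorem to $G$, take
$w_n^*$ to lie on the branch through $w_0$, and obtain $\partial_tG(w_0,0)=\EE[ug]$
by differentiating under the integral. They also use $\nabla^2v_n(w_n^*)\to V$,
which we do not need. Version (b) is an addition. It holds for every perturbation
when $K$ is bounded, as in the newsvendor problem.

\subsection{Balanced Misspecification}

For $\square\in\{\saa,\ieo,\eto\}$, let
\[
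N^\square\sim N\big(0,\var(\IF^\square)\big),\qquad
b^\square:=\EE\big[u(\IF^\square-\IF^\saa)\big].
\]

\begin{theorem}[Limits and Orderings under Balanced Misspecification]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:inter} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:path} holds as well, then for each method
\[
\sqrt n(\hat w^\square-w_n^*)\toQ N^\square+b^\square,\qquad
nR_{Q^n}(\hat w^\square)\toQ\tfrac12\|N^\square+b^\square\|_V^2.
\]
\item[(ii)] The biases satisfy $0=\|b^\saa\|_V\le\|b^\ieo\|_V\le\|b^\eto\|_V$.
\item[(iii)] We have $\var(N^\eto)\le\var(N^\ieo)$ and
$\var(N^\eto)\le\var(N^\saa)$. Moreover,
\[
\|N^\eto\|_V\st\|N^\ieo\|_V\st\|N^\saa\|_V.
\]
\item[(iv)] The inequality $\var(N^\ieo)\le\var(N^\saa)$ holds if and only if
$\IF^\ieo$ and $\IF^\saa-\IF^\ieo$ are uncorrelated.
\end{enumerate}
\end{theorem}

The two orderings have simple reasons. The true optimum moves away from $w_0$ in the
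direction $\delta:=\EE[u\psi]$. To first order, a model-based decision can move only
within $\col(J)$, and IEO moves to the point of that subspace nearest to $\delta$.
This orders the biases. All three influence functions have the same covariance with
the score, and that of ETO has no component orthogonal to the score. This gives ETO
the least variance.

The limiting regret has mean
$\frac12\EE\|N^\square\|_V^2+\frac12\|b^\square\|_V^2$. Parts (ii) and (iii) order the
two terms in opposite ways, which recovers Theorem~2 of \citet{lan2025}.

\subsection{Necessity of the Two Amendments}

Theorem~1 of \citet{lan2025} asserts the inequality in (iv) unconditionally, and
asserts (i) without Assumption~\ref{as:path}. The next two examples refute these
stronger claims. In both, every loss is quadratic on a bounded parameter set and the
model is a normal location family. Assumptions~\ref{as:smooth}--\ref{as:inter}
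therefore hold, as do the printed assumptions of that theorem. We write $\bar z$ for
the sample mean.

\begin{example}[The Covariances of IEO and SAA Can Be Incomparable]\label{ex:cov}
Let $\Omega=(-1,1)^2$, $\Theta=(-1,1)$, $\theta_0=0$, $c(w,z)=\frac12\|w-z\|^2$ and
\[
P_\theta=N\big((\theta,0)^\top,C\big),\qquad Q_t=N\big((0,t)^\top,C\big),\qquad
C=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
\]
Then $w_\theta=(\theta,0)^\top$. With probability tending to one,
$\hat w^\saa=\bar z$ and $\hat w^\ieo=(\bar z^{(1)},0)^\top$. Thus
\[
\var(N^\saa)-\var(N^\ieo)=\begin{pmatrix}0&1/2\\1/2&1\end{pmatrix},
\]
which has a negative determinant. For instance, $2w^{(1)}-w^{(2)}$ has asymptotic
variance $3$ under SAA and $4$ under IEO.
\end{example}

The same matrix inequality appears in Theorem~6 and Proposition~1 of \citet{lan2025},
and needs the same correction there. The example does not affect the stochastic
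ordering of regrets in \citet{elmachtoub2023}.

\begin{example}[Assumption~\ref{as:path} Cannot Be Omitted]\label{ex:tail}
Let $\Omega=\Theta=(-1,1)$, $\theta_0=0$, $c(w,z)=\frac12(w-z)^2$ and
$P_\theta=N(\theta,1)$. For $t\ne0$, take the mixture
\[
Q_t=\frac1{1+t^4}N(0,1)+\frac{t^4}{1+t^4}N(t^{-3},1).
\]
Since $\|\sqrt{q_t}-\sqrt p\|_2^2\le\int|q_t-p|\,dz\le2t^4$,
Definition~\ref{def:local} holds with $u=0$, so every $b^\square$ is zero. The density
is differentiable in $t$ and in $z$. The conditions of Assumption~\ref{as:M} even hold
under each $Q_t$, at its own optimum $t/(1+t^4)$. This optimum satisfies
$\sqrt n\,w_n^*\to1$. However, with $Q^n$-probability at least $1-1/n$, no observation
comes from the second component. All three methods return $\bar z$ with probability
tending to one. Hence $\sqrt n(\hat w^\square-w_n^*)\toQ N(-1,1)$, whereas
$N^\square+b^\square\sim N(0,1)$. As $R_{Q^n}(w)=\frac12(w-w_n^*)^2$, the regret limit
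fails too.
\end{example}

\section{Conclusions and Discussions}

The bias-variance tradeoff among SAA, IEO and ETO follows from three elementary facts.
A local perturbation shifts the mean of an asymptotically linear statistic. The
rescaled regret is asymptotically half a squared distance to $\delta$. The model-based
influence functions are projections of the model-free one. The last fact also explains
the limit of the variance comparison: $\Pi$ never increases the $V$-norm of a vector,
but it can increase the variance of a particular linear functional. We have not treated
the severe regime of \citet{lan2025}, where $\sqrt n\,t\to\infty$ and
Lemma~\ref{lem:transfer} does not apply.

\appendix

\section{Technical Details}

We prove three auxiliary lemmas. From now on $t=n^{-1/2}$, so that
Definition~\ref{def:local} gives
\begin{equation}\label{eq:r}
r_n:=\sqrt n\,(\sqrt{q_t}-\sqrt p)\to\tfrac12u\sqrt p\qquad\text{in }L^2(dz).
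\end{equation}

\begin{lemma}[Shift of a Mean]\label{lem:shift}
Let $f_n$ be complex-valued functions such that $f_n\to f$ in $P$-probability and
$\int|f_n|^2(p+q_t)\,dz=O(1)$. Then $\sqrt n\int f_n(q_t-p)\,dz\to\EE[uf]$.
\end{lemma}

\begin{proof}
The left side equals $\int f_n(\sqrt{q_t}+\sqrt p)\,r_n\,dz$, and
$f_n(\sqrt{q_t}+\sqrt p)$ is bounded in $L^2(dz)$. By \eqref{eq:r} and Cauchy--Schwarz,
the integral is $\EE[uY_n]+o(1)$, where $Y_n:=\frac12f_n(\sqrt{q_t/p}+1)$ is bounded in
$L^2(P)$. Also by \eqref{eq:r}, $\sqrt{q_t/p}\to1$ in $L^2(P)$, so $Y_n\to f$ in
$P$-probability. For every event $A$,
\[
\EE[|uY_n|\ind_A]\le\EE[|Y_n|^2]^{1/2}\,\EE[u^2\ind_A]^{1/2}.
\]
Thus $uY_n$ is uniformly integrable, and $\EE[uY_n]\to\EE[uf]$.
\end{proof}

The next lemma carries a linear expansion from $P^n$ over to $Q^n$.

\begin{lemma}[Linear Statistics under the Perturbation]\label{lem:transfer}
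Let $T_n=n^{-1/2}\sum_{i=1}^n\phi(z_i)+o_{P^n}(1)$, where $\EE[\phi]=0$ and
$\EE\|\phi\|^2<\infty$. Then $T_n\toQ N(\EE[u\phi],\var(\phi))$.
\end{lemma}

\begin{proof}
\emph{The sum.} Fix a vector $a$, and put $X:=a^\top\phi$ and
$f_n:=\sqrt n(e^{\mathrm iX/\sqrt n}-1)$. Then $f_n\to\mathrm iX$ and
$|f_n|\le\min(|X|,2\sqrt n)$, so $|f_n|\sqrt{q_t}\le|X|\sqrt p+2|r_n|$.
Lemma~\ref{lem:shift} therefore applies and gives
\[
\EE_{Q_t}\big[e^{\mathrm iX/\sqrt n}\big]
=\EE\big[e^{\mathrm iX/\sqrt n}\big]+\frac{\mathrm i\,\EE[uX]+o(1)}n
=1+\frac{\mathrm i\,\EE[uX]-\frac12\EE[X^2]+o(1)}n.
\]
The $n$th power converges to the characteristic function of
$N(\EE[u\phi],\var(\phi))$ at $a$. Hence the normalized sum has the stated limit under
$Q^n$.

\emph{The remainder.} It now suffices to show that $P^n(A_n)\to0$ implies
$Q^n(A_n)\to0$. On the set $B_n:=\{q_t>4p\}$ we have $nq_t\le4r_n^2$, so by \eqref{eq:r}
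\[
4nP(B_n)\le nQ_t(B_n)\le4\int_{B_n}r_n^2\,dz=\EE[u^2\ind_{B_n}]+o(1).
\]
The right side is bounded, so $P(B_n)\to0$. The right side then tends to zero, and so
does $nQ_t(B_n)$.

Outside $B_n$ we have $q_t=L_np$, where $L_n:=\min(q_t/p,4)$ on $\{p>0\}$ and $L_n:=0$
elsewhere. Since $\EE[L_n]\le1$ and $|L_n-1|\le3|\sqrt{q_t/p}-1|$ on $\{p>0\}$,
\[
\EE[L_n^2]\le1+\EE[(L_n-1)^2]\le1+9\|r_n\|_2^2/n.
\]
Split $A_n$ according to whether some $z_i$ lies in $B_n$. The union bound and
Cauchy--Schwarz give
\[
Q^n(A_n)\le nQ_t(B_n)+\EE_{P^n}\Big[\ind_{A_n}\prod_{i=1}^nL_n(z_i)\Big]
\le nQ_t(B_n)+\Big(P^n(A_n)\,e^{9\|r_n\|_2^2}\Big)^{1/2}\to0.\qedhere
\]
\end{proof}

The last lemma is deterministic. Recall that $\delta=\EE[u\psi]$, so that
$\EE[ug]=-V\delta$.

\begin{lemma}[True Optimum and Regret]\label{lem:square}
Under Assumptions~\ref{as:smooth}, \ref{as:M} and~\ref{as:path}, we have
$\sqrt n(w_n^*-w_0)\to\delta$, and
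$nR_{Q^n}(w_0+x/\sqrt n)\to\frac12\|x-\delta\|_V^2$ uniformly for $x$ in bounded sets.
\end{lemma}

\begin{proof}
We first show that, for every sequence $h_n\to0$,
\begin{equation}\label{eq:quad}
v_n(w_0+h_n)-v_n(w_0)=\tfrac12\|h_n\|_V^2-t\,h_n^\top V\delta+o(\|h_n\|^2+t^2).
\end{equation}
Under (a), the gradient of $h\mapsto v_n(w_0+h)-\frac12\|h\|_V^2+t\,h^\top V\delta$ is
$G(w_0+h,t)-Vh-t\,\EE[ug]=o(\|h\|+t)$, and the mean value theorem gives \eqref{eq:quad}.
Under (b), write $c(w_0+h_n,\cdot)-c(w_0,\cdot)=h_n^\top g+\|h_n\|\rho_n$, where
$|\rho_n|\le2K$ and $\rho_n\to0$ $P$-almost surely. Apply Lemma~\ref{lem:shift} to
$\rho_n$ and to the coordinates of $g$. It shows that the integral of this cost
difference against $q_t-p$ is $t\,h_n^\top\EE[ug]+o(t\|h_n\|)$. Its integral against $p$
is $\frac12\|h_n\|_V^2+o(\|h_n\|^2)$, and adding the two gives \eqref{eq:quad}.

Now put $D_n(x):=n[v_n(w_0+x/\sqrt n)-v_n(w_0)]+\frac12\|\delta\|_V^2$. Completing the
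square in \eqref{eq:quad} yields
\begin{equation}\label{eq:D}
D_n(x_n)=\tfrac12\|x_n-\delta\|_V^2+o\big(1+\|x_n-\delta\|_V^2\big)
\qquad\text{whenever }x_n/\sqrt n\to0.
\end{equation}
This applies to the minimizer $x_n^*:=\sqrt n(w_n^*-w_0)$ of $D_n$. Since
$D_n(x_n^*)\le D_n(\delta)=o(1)$, we get $x_n^*\to\delta$, and then $D_n(x_n^*)\to0$.
Finally, $nR_{Q^n}(w_0+x/\sqrt n)=D_n(x)-D_n(x_n^*)$. As \eqref{eq:D} holds along every
bounded sequence, the uniform convergence follows.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) Limits.} In \eqref{eq:M}, the pair $(H,\nabla_\zeta\ell_{\zeta_0})$ is $(V,g)$
for SAA, $(\cI,-s)$ for ETO and $(J^\top VJ,J^\top g)$ for IEO. In the last two cases,
the delta method multiplies the expansion by $J$. By \eqref{eq:IF}, in all three cases
\[
X_n:=\sqrt n(\hat w^\square-w_0)=\frac1{\sqrt n}\sum_{i=1}^n\IF^\square(z_i)+o_{P^n}(1).
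\]
Since $\EE[u\,\IF^\square]=b^\square+\delta$, Lemma~\ref{lem:transfer} gives
$X_n-\delta\toQ N^\square+b^\square$. In particular, $X_n$ is bounded in
$Q^n$-probability. Lemma~\ref{lem:square} then gives
\[
\sqrt n(\hat w^\square-w_n^*)=X_n-\delta+o(1),\qquad
nR_{Q^n}(\hat w^\square)=\tfrac12\|X_n-\delta\|_V^2+o_{Q^n}(1),
\]
and both limits follow.

\emph{(ii) Bias.} By \eqref{eq:IF},
\[
b^\saa=0,\qquad b^\ieo=\Pi\delta-\delta,\qquad b^\eto=J\cI^{-1}\EE[us]-\delta.
\]
The point $J\cI^{-1}\EE[us]$ lies in $\col(J)$, and $\Pi\delta$ is the point of $\col(J)$
nearest to $\delta$ in $\|\cdot\|_V$. Hence $\|b^\ieo\|_V\le\|b^\eto\|_V$.

\emph{(iii) Variance.} Differentiate the identity $\nabla_wv(w_\theta,\theta)=0$ at
$\theta_0$. By Assumption~\ref{as:inter},
\begin{equation}\label{eq:cross}
VJ+\EE[gs^\top]=0,\qquad\text{that is,}\qquad\EE[\psi s^\top]=J.
\end{equation}
Since $\Pi J=J$, both $\phi=\psi$ and $\phi=\Pi\psi$ satisfy $\EE[\phi s^\top]=J$. For
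either choice,
\[
0\le\var(\phi-J\cI^{-1}s)=\var(\phi)-J\cI^{-1}J^\top=\var(\phi)-\var(\IF^\eto).
\]
This proves the two matrix inequalities. Next, $\|N^\square\|_V^2$ is distributed as
$\sum_j\lambda_j^\square\xi_j^2$, where the $\xi_j$ are independent standard normal
variables and the $\lambda_j^\square$ are the ordered eigenvalues of
$V^{1/2}\var(N^\square)V^{1/2}$. Ordered eigenvalues are monotone in the positive
semi-definite order, so $\|N^\eto\|_V\st\|N^\ieo\|_V$. Finally, $N^\ieo$ is distributed
as $\Pi N^\saa$, and $\|\Pi x\|_V\le\|x\|_V$ for every $x$. Hence
$\|N^\ieo\|_V\st\|N^\saa\|_V$.

\emph{(iv) IEO versus SAA.} Let $M:=\var(\psi)-\Pi\var(\psi)\Pi^\top$. If $\Pi\psi$ and
$\psi-\Pi\psi$ are uncorrelated, then $M=\var(\psi-\Pi\psi)\ge0$. Conversely, suppose
that $M\ge0$. Since $\Pi^2=\Pi$, we have $\Pi M\Pi^\top=0$, and so $M^{1/2}\Pi^\top=0$.
Therefore $\cov(\psi-\Pi\psi,\Pi\psi)=M\Pi^\top=0$.
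\end{proof}

\end{document}
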